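# The query cost of randomized search by match score is at most linear in alphabet size plus program length, and deterministic search can pay exponentially more

Claude

*Autonomous unpublished manuscript*

**Significance.** Many methods for finding a program that generates a sequence see only how many terms each candidate gets right. A recent conservation law suggests that they must score exponentially many candidates. We determine how many are needed when computation is free, any sequence may be scored, and a bound on the program's length is given. With randomness, the number is at most proportional to the alphabet size plus that bound. Without randomness, on a universal machine and for exponentially long sequences, trying every program is optimal up to a constant factor.

**Abstract.** Silva proved an exponential barrier for program search by score. For the score that recognizes only exact reproduction, he also proved a conservation law between structure and search. We determine how far these results extend to the match score, the number of correct terms. We count queries only, allow any sequence as a candidate, and give the search a bound $k$ on the program length. For the hardest known family of $2^k$ sequences of length $N$ over $q$ symbols, the best randomized search needs $\Theta(\min\{2^k,q\}+k/\log(2+k/\log N))$ queries in expectation. This extends the solution of black-peg Mastermind to families of every size. On a universal machine, where the search does not know which programs halt, $O(q+k)$ expected queries still suffice. For large $k$ and $N\ge 4^k$, however, some sequence of Kolmogorov complexity at most $k$ costs every deterministic algorithm $A$ at least $2^{k-K(A)-O(1)}$ queries, with complexities conditional on $N,q,k$. The same bound holds for randomized algorithms that see only the length of the correct prefix. In these two cases a conservation law holds with the fraction one.

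---

A program search proposes candidates, runs them, and compares their outputs with a target sequence. Often all it learns from a comparison is a score. The *match score* is the number of correct terms, and the *prefix score* is the number of correct terms before the first error. We call one scored candidate a *query*.

Silva [1] proved two lower bounds for such searches. His coupling barrier is exponential in the number of program fields that must change together, in the worst case over all scores with that coupling. His conservation law states that, under certain conditions, the structure built into a search plus the logarithm of the remaining search is at least a fixed fraction of the target's Kolmogorov complexity, up to a logarithmic term. The law is proved for an all-or-nothing score. The programs that attain the barrier under the match score use an alphabet exponential in their number of fields.

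This leaves two questions. How large can the cost be for actual programs over a given alphabet? Does the law survive when the score gives partial credit?

We answer the first question up to a constant factor, for randomized search with arbitrary candidates and for all values of the parameters. The alphabet is paid for once, and each bit of program then costs at most a constant number of queries.

The answer to the second question depends on the score and on randomness. On a universal machine and for long sequences, we prove a law with the fraction one for deterministic algorithms under the match score, and for randomized algorithms under the prefix score. For randomized algorithms under the match score and a fixed alphabet, no positive fraction is possible.

Search by match score is the game of black-peg Mastermind, with a secret that is promised to have a short program. Without the promise, Martinsson and Su [2] and Martinsson [3] determined the cost to be $\Theta(q+N\log q/\log N)$. That cost grows with the length of the sequence however simple the sequence is. Our first theorem contains their randomized bound as the case without a promise. SI Appendix B describes the earlier work and the ideas we take from it.

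## 1. Query Cost and the Conservation Law

The target $s$ has $N$ terms from an alphabet of $q$ symbols, and it has a program of at most $k$ bits. The search knows $N$, $q$ and $k$. It may score any sequence and compute for any length of time between queries. It succeeds when it scores $s$ itself, after which it can recover a program by running the short programs until one prints $s$.

We first suppose that the outputs of the programs form a known family. This covers a fixed control structure with open fields, and any machine with a time limit. For the hardest family of $2^k\le q^N$ sequences, the optimal expected number of match-score queries is

$$\Theta\!\left(\min\{2^k,q\}+\frac{k}{\log\left(2+k/\log N\right)}\right) \tag{1}$$

(SI Appendix A, Theorem 1). When $N$ is polynomial in $k$, the second term is of order $k/\log k$.

We then take a universal machine with no time limit, and require the search to be an algorithm $A$. We measure its structure by its Kolmogorov complexity $K(A)$, which charges for everything built into it, knowledge of the target included. All complexities are conditional on $N,q,k$. For large $k$ and $N\ge4^k$, there is one target with $K(s)\le k$ such that every deterministic $A$ that finds it with $Q$ queries satisfies

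$$K(A)+\log Q\ \ge\ k-O(1)\ \ge\ K(s)-O(1) \tag{2}$$

(Theorem 2 and Corollary 1). In contrast, one randomized algorithm finds every target with $K(s)\le k$ in $O(q+k)$ expected match-score queries (Theorem 3).

## 2. Results

### 2.1 Alphabet Size and Program Length Add

Random guesses quickly separate sequences that differ in many more than $q$ positions, so they lead to a sequence near the target. A weighing argument then finds exactly where that sequence is wrong. The difficulty lies in these remaining positions. There a random guess returns few bits, while reading every position can exceed the bound (1).

We draw a small batch of these positions at a constant cost per position. With constant probability, one of two things follows. The batch may eliminate so much of the family that each query was worth $\Omega(\log q)$ bits. Otherwise a random survivor agrees with the target on a noticeable share of the positions. We then locate that share and charge the work to the members of the family that it eliminates. The second case cannot occur often, so the alphabet is paid for only once.

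### 2.2 In a Known Family, an Exponential Barrier Needs Exponentially Large Data

By (1), a known family can force $\Omega(2^k)$ queries only if $q=\Omega(2^k)$, whatever its coupling width. The candidates that our search uses can be named with $k+\log k+O(1)$ bits (Remark 1). If candidates must come from the family itself, such a barrier still needs $Nq=\Omega(2^k)$ (Remark 2).

The exponential alphabets in Propositions 14 and 15 of [1] therefore cannot be replaced by small ones while the sequences stay short. This is consistent with the coupling barrier, whose worst case ranges over abstract score functions.

### 2.3 On Long Sequences the Law Is Exact without Randomness

On a universal machine a search can never be sure that it has seen the outputs of all short programs. We simulate all deterministic searches together against an adversary, giving each a budget that halves with each bit of its description. A sequence that survives every query is described by the number of queries asked, so it has a short program. This gives (2). Fixing some bits of a shortest program and enumerating the rest attains (2) up to $O(\log k)$.

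### 2.4 Randomness Defeats the Law for the Match Score but Not for the Prefix Score

Random queries give a fingerprint of the whole target, which also rejects programs that have yet to halt. For a fixed alphabet, this brings the left side of (2) down to $\log k+O(1)$ on every target. The prefix score, which the engine of [1] uses, says nothing about the terms after the first error. For that score (2) also holds against randomized search.

**Table 1.** Optimal worst-case number of queries for binary sequences with $N\ge4^k$. On a universal machine, the constant in a lower bound may depend on the algorithm.

| Programs | Score | Deterministic | Randomized |
|---|---|---|---|
| Hardest known family | match | $\Theta(k)$ | $\Theta(k)$ |
| Universal machine | match | $\Theta(2^k)$ | $\Theta(k)$ |
| Universal machine | prefix | $\Theta(2^k)$ | $\Theta(2^k)$ |

## 3. Discussion

The lower bound of [1] approaches the factor $2^{K(s)}$ of Levin search [4] as the instruction set grows. Our law reaches that factor up to a constant, with partial credit and a binary alphabet. It charges for the description of the search, where [1] charges for a reformulation. It also needs long sequences, and the short programs of its hard targets may be very slow. Exponential length is necessary, since $N+2$ match-score queries find any binary sequence.

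Our upper bounds count queries and say nothing about running time. They show that, over small alphabets, a superpolynomial cost of randomized search by match score must come from computation or from restrictions on the search. Proposition 16 of [1] gives a computational obstacle under a cryptographic assumption.

Two gaps of at most a logarithmic factor remain. We do not know whether deterministic search attains (1) for every known family. We also do not know whether randomized search always attains it on a universal machine when $q$ grows with $k$.

## Materials and Methods

Besides standard facts from probability and information theory, the proofs use three published results.

**(F1)** If $a\in\mathbb R^n$ has $t$ nonzero entries and $I$ is a uniformly random set of coordinates, then $\sum_{i\in I}a_i$ takes any given value with probability at most $\binom{t}{\lfloor t/2\rfloor}2^{-t}\le(t+1)^{-1/2}$ (Erdős [5]).

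**(F2)** Any $w$ unknown bits are determined by $O(w/\log(w+1))$ fixed subset sums (Erdős and Rényi [6]; Cantor and Mills [7]).

**(F3)** For $n,q\ge2$, a deterministic strategy finds any sequence of length $n$ over $q$ symbols with $O(q+n\log q/\log n)$ match-score queries (Martinsson [3], Theorem 1.1). We use this only in Remark 3 and Corollary 2.

---

# SI Appendix A. The Cost of Search by Score

## A.1 Definitions and the Main Bound

Throughout, $N,q\ge2$ and $k\ge1$ are integers, $\Sigma=\{0,\dots,q-1\}$, $[N]=\{1,\dots,N\}$, and $\log$ has base 2. Implied constants are absolute until Section A.5.

**Definition 1 (Scores).** Let $s\in\Sigma^N$ be the target. The *match score* of $y\in\Sigma^N$ is $\mathrm{sc}(y)=|\{i:y_i=s_i\}|$. Its *prefix score* is the length of the longest common prefix of $y$ and $s$. A search *finds* $s$ when it queries $s$. Queries return the match score unless we say otherwise.

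**Definition 2 (Cost).** The cost of a family $V\subseteq\Sigma^N$ is the least worst-case expected number of queries with which a randomized search that knows $V$ finds a target in $V$. Let $R(k,N,q)$ be the largest cost of a family of at most $2^k$ sequences.

**Theorem 1 (Cost of a known family).** *For $k\le N\log q$ and $d=2+k/\log N$,*
$$R(k,N,q)=\Theta\!\left(\min\{2^k,q\}+\frac{k}{\log d}\right).$$

The next two sections prepare the upper bound, and Section A.4 completes the proof.

## A.2 Reduction to an Open Set

A *list* is a sequence of entries that the search can generate one at a time without queries. The procedures below never read past the correct entry and do not need to know its rank.

**Lemma 1 (Elimination).** *Suppose that each of at most $2^h$ items survives a trial with probability at most $\theta\le2^{-1/2}$, and that trials are independent. The expected number of trials until no item survives is $O(1+h/\log(1/\theta))$.*

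*Proof.* Some item survives $m$ trials with probability at most $\min\{1,2^h\theta^m\}$. Sum over $m\ge0$. ∎

**Lemma 2 (A near sequence).** *Let $s$ be among the first $2^k$ entries of a list, and let $r\ge2$ be an integer. With $O(1+k/\log r)$ expected queries, a search finds a sequence that differs from $s$ in fewer than $qr$ positions.*

*Proof.* Query the first entry not yet discarded, and stop if its score exceeds $N-qr$. Otherwise query a uniformly random $u\in\Sigma^N$, discard every entry whose number of agreements with $u$ differs from $\mathrm{sc}(u)$, and repeat. The target is never discarded.

Let $x$ differ from $s$ in $\Delta\ge qr$ positions. The number $B$ of these positions with $u_i\in\{x_i,s_i\}$ is binomial with parameters $\Delta$ and $2/q$. Given $B$, the difference between the agreement counts of $u$ with $s$ and with $x$ is a sum of $B$ independent signs. By (F1) and Jensen's inequality, $x$ survives with probability at most
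$$\mathbb E\,(B+1)^{-1/2}\le\left(\mathbb E\,\frac1{B+1}\right)^{1/2}\le\left(\frac{q}{2(\Delta+1)}\right)^{1/2}\le r^{-1/2}.$$
The procedure stops once all such $x$ that precede $s$ are discarded, so Lemma 1 gives the bound. ∎

Given $y\in\Sigma^N$, the *pattern* of $x$ is the vector $g(x)\in\{-1,0,1\}^N$ whose $i$th entry is $1$ if $x_i=y_i$, is $-1$ if $x_i\equiv y_i+1\pmod q$, and is $0$ otherwise.

**Lemma 3 (The pattern of the target).** *Fix $y$ and an integer $r\ge2$. If $g(s)$ is among the first $2^h$ entries of a list of patterns, where $h\ge0$, then a search determines $g(s)$ with*
$$O\big(1+h/\log r+\min\{h,\ r\log N\}\big)$$
*expected queries.*

*Proof.* Let $y^I$ be $y$ with $1$ added modulo $q$ at the positions in $I$. Then
$$\mathrm{sc}(y)-\mathrm{sc}(y^I)=\sum_{i\in I}g(s)_i ,$$
so every subset sum of $g(s)$ is available.

A proposed pattern, with entries $1$ on $P$ and $-1$ on $M$, can be checked with four queries. It is correct exactly when $\mathrm{sc}(y)=|P|$, $\mathrm{sc}(y^{[N]})=|M|$, and the sums of $g(s)$ over $P$ and $M$ are $|P|$ and $-|M|$.

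Check the first entry not yet discarded. If it is wrong, obtain the sum of $g(s)$ over a uniformly random set, discard the entries with a different sum, and repeat. By (F1), an entry that differs from $g(s)$ in at least $r$ coordinates survives with probability at most $r^{-1/2}$. At most $\min\{2^h,(2N+1)^r\}$ other distinct patterns precede $g(s)$, and each survives with probability at most $2^{-1/2}$. Apply Lemma 1 to the two groups. ∎

**Definition 3 (Open set).** A search holds an *open set* $U\subseteq[N]$ if it knows $s_i$ for every $i\notin U$, and knows a symbol $z_i\ne s_i$ for every $i\in U$.

With an open set, one query counts the correct terms of any partial assignment on $U$. The search fills the rest of $U$ with the $z_i$ and the other positions with their known values. In particular, $q$ queries give the *histogram* $n_a=|\{i\in U:s_i=a\}|$. When positions are learned and removed from $U$, the histogram is updated without queries.

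**Lemma 4 (Reduction).** *Let $s$ be among the first $2^k$ entries of a list, and let $r\ge2$ be an integer. A search obtains an open set of size less than $qr$ with $O(1+k/\log r+\min\{k,r\log N\})$ expected queries.*

*Proof.* Take $y$ from Lemma 2, and apply Lemma 3 to the patterns of the listed sequences. Put $U=\{i:s_i\ne y_i\}$ and $z_i=y_i$. ∎

## A.3 Sampling at Constant Cost

The next lemma applies the token procedure of Martinsson and Su [2] to a small random batch of positions. Its cost has no additive term $q$.

**Lemma 5 (Sampling).** *Suppose that a search holds an open set $U$ and its histogram, and let $b$ be an integer with $1\le b\le|U|\le b^4$. With $O(b)$ expected queries it obtains $b$ independent uniform positions of $U$ and the terms of $s$ there.*

*Proof.* Let $n=|U|$.

*Tokens.* Choose a symbol $a$ with probability $n_a/n$. Form $T\subseteq U$ by keeping each position independently with probability $1/n_a$, and count the occurrences of $a$ in $T$ with one query. Repeat with the same $a$ until the count is $1$. Each attempt succeeds with probability $(1-1/n_a)^{n_a-1}\ge1/e$. By symmetry the isolated occurrence is uniform among those of $a$, so its position is uniform in $U$.

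With $O(b)$ expected queries we thus obtain $b$ *tokens* $(a_j,T_j)$ whose hidden positions $p_j$ are independent and uniform. It remains to find the $p_j$.

*Probes.* A *probe* assigns a token $j(i)$ and a sign $\epsilon(i)$ to each position $i$ in a subset of $U$, called its support. Its value is $\sum_i\epsilon(i)\,\mathbf 1[p_{j(i)}=i]$. It costs two queries, one for each sign, which place $a_{j(i)}$ at $i$ whenever $i\in T_{j(i)}$. Sums and differences of probes with disjoint supports are probes. A *test* is a probe with one token and positive signs. Its value, $0$ or $1$, tells whether the token lies in the support.

Let $X,Y$ be probes and $Z$ a test, with pairwise disjoint supports. The two probes $X+Y+Z$ and $X-Y$ determine all three values, because the parity of their total $2X+Z$ gives $Z$.

*The tree.* Let $w$ be the largest power of two with $w\le\sqrt b$. Divide $U$ into $w$ parts of size at most $2n/w$, and make them the leaves of a complete binary tree. Identify each node with the union of its leaves. Let $\ell$ be the largest number of tokens in a leaf, so a node of height $j$ holds at most $m=2^j\ell$ tokens. For a node $v$, write $L,R$ for its children and $LL,LR$ for the children of $L$.

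Suppose that we know which tokens lie in $v$. The following two procedures, run in order, find the leaf of each of them by probes supported in $v$.

- **Prepare**$(v)$. At height $0$, do nothing. At height $1$, test each token on $L$. Otherwise test each token on $L$, test each token of $L$ on $LL$, and prepare $LL$ and $LR$.
- **Finish**$(v)$. At height at most $1$, do nothing. Otherwise run Finish$(LL)$, Finish$(LR)$ and Prepare$(R)$ in lockstep. Answer their three pending requests with two probes, using an empty request for a procedure that has ended. Then run Finish$(R)$.

By induction on the height, Prepare uses only tests, and at most $m+m/2+2\cdot3m/4=3m$ of them. Finish uses at most
$$2\max\{6m/4,\ 3m/2\}+6m/2=6m$$
probes. At the root, $9w\ell$ probes therefore find the leaf of every token.

*The leaves.* In each leaf, locate the tokens one after another by binary search. This takes at most $\ell\lceil\log n\rceil$ tests per leaf. Run the $w$ leaves in lockstep. Their pending tests have disjoint supports, so by (F2) each step costs $O(w/\log(w+1))$ probes. Since $n\le b^4$ and $b<4w^2$, the total is $O(w\ell)$.

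*The load.* The number of tokens in a leaf is binomial with mean at most $2b/w$. By Chernoff's bound it exceeds $4b/w$ with probability at most $e^{-2b/(3w)}\le e^{-2\sqrt b/3}$. Hence
$$\mathbb E[w\ell]\le4b+bw^2e^{-2\sqrt b/3}=O(b).\qquad∎$$

**Lemma 6 (Reading an open set).** *A search that holds an open set $U$ finds $s$ with $O(q+|U|)$ expected queries.*

*Proof.* Obtain the histogram. Apply Lemma 5 with $b=|U|$, remove the sampled positions, and repeat until $U$ is empty. A position remains with probability $(1-1/|U|)^{|U|}\le1/2$, so the expected costs are bounded by a geometric series. Finally query $s$. ∎

Lemma 6 recovers the bound of [2]. We now use the family to avoid reading most of $U$.

## A.4 Covering the Open Set

**Lemma 7 (Covering).** *Suppose that a search holds an open set with $|U|\le q^2$ and knows a family $V\ni s$ with $|V|\le2^k$. It finds $s$ with $O(q+k/\log q)$ expected queries.*

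*Proof.* For $q<64$, use Lemma 6. Otherwise put $b=\lceil\sqrt q\rceil$ and $\alpha=q^{-1/4}$, so that $8\alpha^b\le q^{-b/8}$. Obtain the histogram. While $|U|>q$, perform the following round.

1. Sample $b$ positions by Lemma 5, which applies because $b\le|U|\le b^4$. Delete from $V$ the members that disagree with the sample.
2. Choose $y$ uniformly from $V$ and count its correct terms in $U$. If there are fewer than $\alpha|U|$, end the round.
3. Apply Lemma 3 to $y$, on the positions of $U$ only, with $r=b$. List the patterns of the members of $V$ in decreasing order of frequency. Keep in $V$ only the members with the pattern of $s$, and remove from $U$ the positions where $y$ is correct.

When $|U|\le q$, finish by Lemma 6 with $O(q)$ expected queries. The family only shrinks, and it always contains $s$.

First we bound the cost of step 3. Each execution multiplies $|U|$ by at most $1-\alpha$, so there are at most $J=1+\alpha^{-1}\ln q$ executions. Suppose that one of them keeps a fraction $2^{-h}$ of $V$. At most $2^h$ patterns are as frequent as that of $s$, and $h$ is determined before the random choices of Lemma 3. The execution therefore costs $O(h/\log q+b\log q)$ in expectation. The values of $h$ sum to at most $k$, so the total expected cost of step 3 is $O(k/\log q+Jb\log q)$.

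Second we bound the number of rounds. Call a round *reducing* if step 1 keeps at most a fraction $8\alpha^b$ of $V$. There are at most $8k/(b\log q)$ reducing rounds.

Condition on the history before a round. Call a member of $V$ *far* if it agrees with $s$ on fewer than $\alpha|U|$ positions of $U$. A far member survives step 1 with probability at most $\alpha^b$. By Markov's inequality, with probability at least $3/4$ no more than $4\alpha^b|V|$ far members survive. In that event either the round is reducing, or at least half of the survivors are not far. In the latter case step 3 is executed with probability at least $1/2$.

Thus each round is reducing or executes step 3 with conditional probability at least $3/8$. The expected number of rounds is at most
$$\frac83\left(\frac{8k}{b\log q}+J\right).$$

Steps 1 and 2 have conditional expected cost $O(b)$ per round. The total expected cost is therefore $O(q+k/\log q+Jb\log q)$, and $Jb\log q=O(q^{3/4}\log^2q)=O(q)$. ∎

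**Proof of Theorem 1.** *Upper bound.* Querying every member costs at most $2^k$, so it suffices to prove the bound $O(q+k/\log d)$.

Apply Lemma 4 with $r=\lceil d^{1/4}\rceil\ge2$. If $k\le\log N$, then $d\le3$ and the cost is $O(k)=O(k/\log d)$. Otherwise $d>3$ and $\log N=k/(d-2)\le3k/d$. Then $r\log N=O(k/d^{3/4})$, and the cost is again $O(k/\log d)$.

We now hold an open set with $|U|<qr$. If $r\le q$, Lemma 7 finishes with $O(q+k/\log q)=O(q+k/\log d)$ expected queries. If $r>q$, Lemma 6 finishes with $O(r^2)=O(\sqrt d)$ expected queries. This is $O(k/\log d)$ because $d\le k+2$.

*Lower bound.* We use two families, each with a uniformly random target. By averaging, we may fix the coins of the search.

The first family has $\min\{2^k,q\}$ sequences that differ only in their first term. A query reveals only whether one value of that term is correct. The average cost is thus at least $\min\{2^k,q\}/2$.

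For the second family put $t=\lceil2k/\log N\rceil$. If $t\le\sqrt N$, take the first $2^k$ sequences with $t$ ones and $N-t$ zeros. They exist because $\binom Nt\ge(N/t)^t\ge N^{t/2}\ge2^k$. The score of a query is within $t$ of its number of zeros, so it has at most $2t+1$ possible values. If $t>\sqrt N$, take the first $2^k$ sequences of $\Sigma^N$. A query then has at most $N+1\le t^2$ possible scores.

Since $t+1\le2d\le d^2$, in both cases the search is a decision tree with branching at most $d^4$. It has a separate leaf for each of the $2^k$ targets. By the source coding bound, the average depth of these leaves is at least $k/(4\log d)$. The larger of the two lower bounds is at least half their sum. ∎

**Remark 1 (Short candidates).** Let $Q$ bound the expected cost for a family $V$. Each target is found within $2Q$ queries with probability at least $1/2$. By Hoeffding's inequality and a union bound, as in Newman [8], there are $8k$ coin sequences of which at least a quarter succeed on each target.

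Each coin sequence gives a decision tree. Omit the queries on which all members still consistent give the same answer. Fewer than $2^k$ query nodes remain in each tree. These queries and the members of $V$ form a set of at most $(8k+1)2^k$ candidates. Running a random tree, checking its result and repeating finds the target with $O(Q)$ expected queries from this set.

**Remark 2 (Candidates inside the family).** Encode a sequence by the indicator vector of its pairs (position, symbol). Scores are inner products of these vectors, which span a space of dimension at most $N(q-1)+1$. Query members of $V$ that form a basis of its span. The answers determine the target, which lies in that span. This standard argument uses at most $N(q-1)+2$ queries, all from $V$.

**Remark 3 (Known families without randomness).** Take $r=2$. A union bound over the $4^k$ pairs of members gives $O(k)$ fixed choices in Lemma 2 that work for every target. The same holds in Lemma 3 once $y$ is known. By (F3), the fewer than $2q$ open positions are then read with $O(q)$ queries. So $O(q+k)$ deterministic queries suffice for every known family.

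## A.5 The Conservation Law on a Universal Machine

Fix a universal prefix machine, and let $K(\cdot)$ be prefix complexity conditional on $(N,q,k)$. For $q=2$ and $N=4^k$, it differs from unconditional complexity by $O(\log k)$. A search is now an algorithm that receives $(N,q,k)$ and may run forever between queries. We write $K(A)$ for the complexity of the code of $A$. Implied constants may depend on the machine.

Each hard target below is computed, by one of finitely many fixed procedures, from $(N,q,k)$, a constant $c$, and an integer less than $2^{k-c+2}$. Such a description has $k-c+O(\log c)$ bits. We fix $c\ge2$ so large that this is at most $k$.

**Theorem 2 (Lower bounds).** *Let $k\ge c$.*

*(a) Put $T=\min\{2^{k-c},\lfloor N\log q/\log(N+2)\rfloor\}$. There is a target with $K(s)\le k$ that no deterministic search $A$ finds within $2^{-K(A)}T$ match-score queries.*

*(b) Put $T=\min\{2^{k-c},\lfloor N/4\rfloor\}$. There is a target with $K(s)\le k$ that no randomized search $A$ finds within $2^{-K(A)}T$ prefix-score queries with probability greater than $1/2$.*

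*Proof.* If $T=0$, take $s=0^N$. Otherwise define a combined search $B$ as follows. It runs the universal machine on all descriptions in parallel. Whenever a description $e$ halts with the code of a search, $B$ starts that search, interleaves it with the others, and allows it $\lfloor2^{-|e|}T\rfloor$ queries. In (a) all coins are set to zero, and in (b) each search has its own coins.

By Kraft's inequality, $B$ asks at most $T$ queries on every run. It finds $s$ whenever its copy of some $A$, started from a shortest description, does so within $2^{-K(A)}T$ queries. It therefore suffices to defeat $B$.

(a) An adversary keeps a set $W$, initially $\Sigma^N$, so that $|W|\ge(N+2)^T$. On a query $y$, it deletes $y$ from $W$ and partitions the rest by their number of agreements with $y$. It keeps the first largest class and answers accordingly. If $|W|\ge(N+2)^j$ with $j\ge1$, the new set has size at least
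$$\frac{(N+2)^j-1}{N+1}\ge(N+2)^{j-1}.$$
Hence $W$ is never empty.

Let $t\le T$ be the number of queries that $B$ ever asks against this adversary. Let $s$ be the first member of $W$ after $t$ answers. The simulation computes $s$ from $t$, so $K(s)\le k$. Every answer is correct for $s$, so the run of $B$ on $s$ is the simulated run. It never queries $s$.

(b) We build binary strings $u_0,u_1,\dots$ with $|u_j|=j$, starting from the empty string. Given $u_j$ with $j<4T$, let $s^{(j)}=u_j0^{N-j}$. For $m=1,2,\dots$, simulate $m$ steps of $B$ on $s^{(j)}$ under all $2^m$ coin strings. Stop when more than half of these runs have queried $s^{(j)}$.

Suppose that this happens. In each successful run, consider the first query that begins with $u_j$. Its next term differs from at least one of $0$ and $1$. So we can compute a bit $\beta$ such that, in more than a quarter of all the runs, this query exists and its next term is not $\beta$. Put $u_{j+1}=u_j\beta$.

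Now take any target that begins with $u_{j+1}$. Those runs are unchanged up to that query, because the prefix scores of all earlier queries are determined by $u_j$. That query then scores exactly $j$. Hence, with probability greater than $1/4$, $B$ asks a query of score $j$.

If the construction reached $u_{4T}$, this would hold for each of $j=0,\dots,4T-1$ on a single target. The expected number of queries would exceed $T$, which is impossible. So the simulation never stops at some stage $j<4T$, and $B$ finds $s^{(j)}$ with probability at most $1/2$. The earlier stages all halt and compute $s^{(j)}$ from $j$, so $K(s^{(j)})\le k$. ∎

**Corollary 1 (Conservation law).** *Let $k\ge c$ and $N\ge4^k$. Suppose that a deterministic search $A$ finds the target of Theorem 2(a) within $Q$ match-score queries, or that a randomized search $A$ finds the target of Theorem 2(b) within $Q$ prefix-score queries with probability greater than $1/2$. Then*
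$$K(A)+\log Q>k-c\ge K(s)-c .$$
*Conversely, for either score, every $s$ with $K(s)\le k$, and every integer $0\le a\le K(s)$, some deterministic search with $K(A)\le a+O(\log k)$ finds $s$ within $2^{K(s)-a}$ queries.*

*Proof.* Since $\log(N+2)\le2\sqrt N$, both values of $T$ equal $2^{k-c}$, and Theorem 2 gives the inequality. For the converse, give the search $K(s)$ and the first $a$ bits of a shortest program. It runs all completions of the right length in parallel and queries their outputs. ∎

**Theorem 3 (Randomized search by match score).** *One randomized search finds every $s\in\Sigma^N$ with $K(s)\le k$ using*
$$O\!\left(q+\frac{k}{\log\big(2+k/(q+\log N)\big)}\right)$$
*expected match-score queries. In particular, $O(q+k)$ suffice.*

*Proof.* List the outputs in $\Sigma^N$ of the programs of at most $k$ bits, in the order in which they halt. By Kraft's inequality the list has at most $2^k$ entries.

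Put $\lambda=q+\lceil\log N\rceil$, $\rho=2+k/\lambda$ and $r=\lceil\sqrt\rho\rceil$. Lemmas 4 and 6 find $s$ with
$$O\big(k/\log\rho+\min\{k,r\log N\}+qr\big)$$
expected queries. If $k\le\lambda$, then $\rho\le3$ and $r=2$, so this is $O(q+k/\log\rho)$. Otherwise $r\lambda=O(k/\sqrt\rho)$, which gives the same bound. ∎

**Corollary 2 (Optimal costs).** *For $2c\le k\le N\log q$, the optimal worst-case costs of finding all targets with $K(s)\le k$ are as follows. The lower-bound constants in (i) and (iii) depend on the search.*

*(i) Deterministic search by match score costs $\Theta(\min\{2^k,\ q+N\log q/\log N\})$.*

*(ii) For fixed $q$, randomized search by match score costs $\Theta(k/\log(2+k/\log N))$.*

*(iii) For $N\ge4^k$, search by prefix score costs $\Theta(2^k)$, with or without randomness.*

*Proof.* The upper bounds come from enumeration, (F3) and Theorem 3. Take the two hard families of Theorem 1 with $k-c$ in place of $k$. Their members have $K(s)\le k$. The first family and Theorem 2(a) give the lower bound in (i). The second family gives the lower bound in (ii), and Theorem 2(b) gives the one in (iii). ∎

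# SI Appendix B. Prior Bounds

The first line of earlier work treats unrestricted secrets. Erdős and Rényi [6] solved the binary case up to a constant factor, and Chvátal [9] extended their random guessing to $q\le N^{1-\varepsilon}$. Doerr, Doerr, Spöhel and Thomas [10] obtained $O(N\log\log N)$ for $q=N$. Martinsson and Su [2] reached $O(N)$, and Martinsson [3] made that bound deterministic.

Lemma 2 uses the random guessing of [6, 9], which by itself gives $O(qk)$ queries for a general family. In Lemma 5, Prepare and Finish are the procedures Preprocess and Solve of [2], which rest on the parity device of Cantor and Mills [7]. Random isolation of a single correct position also appears in [2], where it is credited to Steger. Our addition is Lemma 7, which makes the cost depend on the size of the family and pays for the alphabet once. Its elimination of far members is the usual Occam argument [11].

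The second line treats sparse secrets. Grebinski and Kucherov [12] showed that the counting bound is tight for weighing a known number of false coins. Our second hard family is theirs. Theorem 1 shows that no family of the same size is harder, beyond a constant factor and the additive cost of the alphabet.

The third line concerns Kolmogorov complexity. Diagonalization against a computable predictor goes back to Putnam [13], and Legg [14] bounded the complexity of the resulting sequences. Theorem 2 combines that idea with Levin's allocation of budgets [4], and covers searches that may stall. Bauwens and Zimand [15] decode a random fingerprint against an enumerated list, as Lemmas 2 and 3 do. They also separate randomized from deterministic compression. Their compressor reads the sequence, while our search sees only scores.
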